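\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\begin{frontmatter}

\title{On the Number of Items Needed to Make Knapsack Hard under Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the BT model of Alekhnovich et al., lower bounds come from an adversary who draws the $n$ input items from a pool known to the algorithm. Li and Liu forced adaptive BT algorithms for simple Knapsack to have width about $2^{0.694n}$, using a pool of more than $3^n$ items. We ask how large the pool has to be. For fixed $0<\mu\le 1/2$ and large $n$, the smallest pool that forces exact algorithms to have width $2^{(1-\mu)n}$ has $\Theta(\mu 2^{1/\mu})\,n$ items in the fixed and adaptive models, and $\Theta(2^{1/\mu})\,n$ items in the fully adaptive model. When the capacity is half the total weight of the input, we find the exact exponent of the width on the worst pool of $cn$ items, for every constant $c>1$ and in all three models. No problem with two decisions per item has a larger exponent. For both versions of Knapsack there are pools on which fully adaptive algorithms are exponentially narrower than adaptive ones.
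\end{abstract}

\end{frontmatter}

\section{Introduction to Backtracking over a pool}

The backtracking (BT) model of Alekhnovich et al.\ \cite{ABB}, also called the priority branching tree model, describes algorithms that read one item at a time and keep several partial solutions alive. It extends the priority model of greedy algorithms \cite{BNR}. We recall it for problems with two decisions per item.

Let $\mathcal{D}$ be a set of $M$ data items, called the \emph{pool}. An \emph{instance} is a subset $A\subseteq\mathcal{D}$ of size $n$. A \emph{solution} gives each item of $A$ a decision, 1 (accept) or 0 (reject). A problem specifies a nonempty set of optimal solutions for every instance.

\begin{definition}
A BT algorithm has, for each $0\le k<n$, an ordering function and a choice function. Given $k$ items and the decisions on them, the ordering function returns an ordering of $\mathcal{D}$. Given also a next item, the choice function returns the set of decisions to be tried for it.
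\end{definition}

These functions may depend on the problem, the pool and $n$, and the cost of computing them is not counted. Algorithms are classified by what their orderings use.
\begin{itemize}
\item A \emph{fixed} algorithm uses neither the items read nor the decisions.
\item An \emph{adaptive} algorithm may use the items read.
\item A \emph{fully adaptive} algorithm may use the items read and the decisions.
\end{itemize}

\begin{definition}
The \emph{full tree} of an algorithm on an instance $A$ is a complete binary tree of depth $n$. Each inner node reads the first unread item of $A$ in its ordering, and its two children record the two decisions on that item. The \emph{computation tree} consists of the nodes reached by decisions that the choice functions allow. The algorithm is \emph{correct} if, for every instance, this tree has a node of depth $n$ that records an optimal solution. Its \emph{width} is the largest number of nodes at one depth of a computation tree.
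\end{definition}

All algorithms below are deterministic and correct. For Knapsack under adaptive algorithms, the exponent of the width lower bound rose from $0.5$ in \cite{ABB} to $0.66$ in \cite{LLP} and to $0.694$ in \cite{LL}. Alekhnovich et al.\ also derived a bound $2^{\Omega(n)}$ for fully adaptive algorithms from their bound for satisfiability.

The three adaptive bounds use pools of exponential size; that of Li and Liu \cite{LL} has more than $3^n$ items. Some surplus of items is necessary, because a pool of $n$ items allows width 1. \emph{How many items does it take to force a given width?} We have not seen this question asked.

For simple Knapsack and width $2^{(1-\mu)n}$, with $0<\mu\le1/2$ fixed, we answer it up to an absolute constant factor in each class (Theorem~\ref{simple}). A pool of linear size suffices, and $2n$ items already beat the exponent of \cite{LL}. When the capacity is half the total weight, we obtain exact exponents (Theorem~\ref{balanced}). In both cases the answer is the same for fixed and adaptive algorithms, and different for fully adaptive ones.

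\section{General strategy}

We phrase the game between Solver and Adversary from \cite{ABB} in terms of questions. At a node of the full tree, Solver goes down its ordering, skips the items already asked about on this path, and asks of each other item whether it is in the instance. The first ``yes'' gives the next item.

A node therefore has a \emph{state} $(P,a,U)$. Here $P$ is the set of items read, $a$ lists the decisions on them, and $U$ is the set of items not yet asked about. The node occurs in the full tree of $A$ exactly when $P\subseteq A\subseteq P\cup U$. We call these instances \emph{consistent} with it. The node is \emph{indispensable} if some consistent instance has a unique optimal solution, and that solution extends $a$.

\begin{lemma}\label{game}
(a) An indispensable node belongs to the computation tree of every instance consistent with it.

(b) Fix an optimal solution $\opt(A)$ for every instance $A$. For any ordering functions, we get a correct algorithm by keeping exactly the nodes for which $\opt(A)$ extends $a$ for some consistent $A$.
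\end{lemma}

\noindent\emph{Proof}: A full tree has exactly one path for each solution. So an indispensable node is kept on the instance that makes it indispensable. The choice functions along its path receive the same arguments on every consistent instance, which proves (a). The rule in (b) depends only on these arguments. It keeps the parent of every kept node, and it keeps the path of $\opt(A)$ on $A$. \hfill$\Box$

The Adversary of \cite{ABB,LL} deletes every item that would give two subsets the same sum, or would let a subset fill the knapsack. It then builds a completion for each partial solution out of the many numbers left. A pool of $cn$ items has no room for this. We choose the pool at random and show that \emph{every} sufficiently large set $U$ contains a completion. Our Adversary also answers at random, which is enough to avoid the two kinds of coincidence.

For the upper bound, each node uses its own random ordering. The paths then ask different questions, and no instance can answer all of them in the way Adversary would like.

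\section{Pool Size of Knapsack}

The items are now distinct positive integers. We consider two problems.

\begin{description}
\item[Simple Knapsack Problem.] A capacity $N$ is given with the pool. Find a subset of $A$ of largest sum, subject to that sum being at most $N$.
\item[Balanced Knapsack Problem.] Do the same with capacity $\frac12\sum_{x\in A}x$. This capacity depends on the instance and is not announced to the algorithm.
\end{description}

The second problem is a form of Partition, and its capacity is the one used in Chv\'atal's hard instances \cite{Ch}. For the first, Li and Liu \cite{LL} proved the following.

\begin{theorem}
For every $\epsilon>0$ and large $n$, there are a pool of exponential size and a capacity for which every adaptive algorithm for simple Knapsack has width $\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$.
\end{theorem}

For a class of algorithms, let $c(\mu)$ be the infimum of the numbers $c>1$ with this property: for all large $n$, some pool of at most $cn$ items and some capacity force every algorithm for simple Knapsack in the class to have width at least $2^{(1-\mu)n}$. Write $c_{\rm fix}$, $c_{\rm ad}$ and $c_{\rm full}$ for the three classes.

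\begin{theorem}\label{simple}
For $0<\mu\le1/2$,
\[
\frac{\mu2^{1/\mu}}{2e}\le c_{\rm fix}(\mu)\le c_{\rm ad}(\mu)\le 1+\mu2^{1/\mu},
\qquad
\frac{2^{1/\mu}}{4e}\le c_{\rm full}(\mu)\le 2^{1/\mu}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For simple Knapsack and large $n$, the following hold.

(a) Some pool of $2n$ items, with a suitable capacity, forces adaptive width at least $2^{0.706n}$.

(b) For every constant $c\ge343$, there are a pool of $\lfloor cn\rfloor$ items and a capacity for which the least adaptive width is $2^{\Omega(n)}$ times the least fully adaptive width.
\end{corollary}

The exact exponents need some notation. Logarithms are to base 2, and $0\log0=0$. For $0\le y\le x$ put
\[
f(x,y)=x\log x-y\log y-(x-y)\log(x-y).
\]
Then $f(nx,ny)=nf(x,y)$ and $\binom pq\le2^{f(p,q)}\le(p+1)\binom pq$. As a function of $y$ and $x-y$, $f$ increases in each, strictly when the other is positive.

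For $c>1$, let $\alpha(c)$ be the unique root in $(0,1)$ of
\[
\alpha=f(c-\alpha,1-\alpha).
\]
For $0\le\beta\le1$ and $\beta\le\tau\le c-1+\beta$ put
\[
I(\beta,\tau)=f(c,1)-f(\tau,\beta)-f(c-\tau,1-\beta).
\]
On a uniformly random instance from a pool of $cn$ items, $\tau n$ questions receive $\beta n$ positive answers with probability $2^{-I(\beta,\tau)n+o(n)}$. Let $\Gamma_c$ be the set of those pairs $(\beta,\tau)$ that satisfy $f(c-\tau,1-\beta)\ge\beta$, and put
\[
\varphi(c)=\max_{(\beta,\tau)\in\Gamma_c}\bigl(\beta-I(\beta,\tau)\bigr).
\]

\begin{theorem}\label{balanced}
Fix $c>1$.

(a) Every problem with two decisions per item and a pool of at most $cn$ items has a fixed algorithm of width at most $2^{\alpha(c)n}$, and a fully adaptive algorithm of width at most $2^{\varphi(c)n+O(\log n)}$.

(b) For every $\epsilon>0$ and large $n$, balanced Knapsack needs adaptive width at least $2^{(\alpha(c)-\epsilon)n}$ on some pool of $\lfloor cn\rfloor$ items. It needs fully adaptive width at least $2^{(\varphi(c)-\epsilon)n}$ on some pool of the same size.

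(c) $\varphi(c)<\alpha(c)$.
\end{theorem}

Numerically, $\alpha(2)\approx0.794$ and $\varphi(2)\approx0.681$. We prove a lower bound with free parameters in Section~\ref{lower} and the upper bounds in Section~\ref{upper}. The parameters are chosen in Section~\ref{param}.

\section{Lower Bound from a Random Pool}\label{lower}

To treat both problems together, put $\theta=0$ for simple Knapsack and $\theta=1/2$ for balanced Knapsack.

\begin{proposition}\label{main}
Fix $c>1$, $0<\beta<1$ and $\beta<\tau<c-1+\beta$ such that
\[
G:=f(c-\tau,1-\beta)+2\theta(1-\beta)>1.
\]
For large $n$ there is a pool of $M=\lfloor cn\rfloor$ integers of $O(n)$ bits, with a capacity if $\theta=0$, on which adaptive algorithms need width $2^{\beta n-o(n)}$ and fully adaptive algorithms need width $2^{(\beta-I(\beta,\tau))n-o(n)}$.
\end{proposition}

The proof occupies the rest of this section. Put
\[
k=\lfloor\beta n\rfloor,\qquad m=n-k,\qquad h=\lceil n^{2/3}\rceil,\qquad r=\lceil\sqrt n\,\rceil,
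\]
\[
u=M-\lceil\tau n\rceil-h,\qquad \delta=(G-1)/3,\qquad \xi=2^{-(1+2\delta)n}.
\]
We will stop the game at depth $k$, with at least $u$ items not yet asked about. Let $\ell=\lceil\lambda n\rceil$, where $\lambda>0$ is a small constant.

An \emph{extension} is a set of $m$ items with decisions on them, of which at most $3\ell$ are rejections if $\theta=0$. A \emph{core} is a set of $m-4\ell$ items with decisions on them. In a core, all items are accepted if $\theta=0$, and exactly $\lfloor(m-4\ell)/2\rfloor$ are accepted if $\theta=1/2$. Choose $\lambda<(1-\beta)/4$ so small that, for large $n$:
\begin{enumerate}
\item[(i)] a set of $u$ items contains at most $2^{(G+\delta/2)n}$ extensions;
\item[(ii)] a set of $u-2r-4\ell$ items contains at least $1/\xi$ cores.
\end{enumerate}
This is possible because the exponential rates of both counts tend to $G=1+3\delta$ as $\lambda\to0$.

Let $B=\lceil2/\lambda\rceil$, and choose the weights $x_1,\dots,x_M$ independently and uniformly from the real interval $[B,B+1]$. They will be rounded at the end. Put
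\[
N=B(\lfloor k/2\rfloor+m-2\ell)\quad\mbox{if }\theta=0,\qquad N=0\quad\mbox{if }\theta=1/2.
\]
We represent decisions $a_i$ on a set of items by the vector $v\in\mathbb{R}^M$ with $v_i=a_i-\theta$ on that set and $v_i=0$ elsewhere. Both problems then ask for a solution maximizing $v\cdot x$ subject to $v\cdot x\le N$. A solution is \emph{near} if $|v\cdot x-N|\le\xi$.

We say that an event holds \emph{with overwhelming probability} if it fails with probability $2^{-\omega(n)}$. These estimates will be uniform in the sets involved, so $2^{O(n)}$ such events hold simultaneously with probability $1-o(1)$.

\subsection{Sums are spread out}

Let $v_1,\dots,v_s\in\{0,\pm\frac12,\pm1\}^M$ be linearly independent, and let $J_1,\dots,J_s$ be intervals of length at most $8\xi$. Then
\begin{equation}\label{ind}
\Pr[\,v_i\cdot x\in J_i\mbox{ for all }i\,]\le(16\xi)^s.
\end{equation}
Indeed, some $s\times s$ minor has absolute value at least $2^{-s}$. After conditioning on the weights outside this minor, the other weights are uniform in a unit cube, and (\ref{ind}) follows by a change of variables.

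The next lemma uses the argument of Zyablov and Pinsker \cite{ZP} for list decoding of random linear codes.

\begin{lemma}\label{spread}
Fix $\mathcal{V}\subseteq\{0,\pm\frac12,\pm1\}^M$ with $|\mathcal{V}|\le2^{-h}/\xi$. With overwhelming probability, every interval of length $4\xi$ contains $v\cdot x$ for at most $5^r$ vectors $v\in\mathcal{V}$.
\end{lemma}

\noindent\emph{Proof}: A subspace of dimension $s$ projects injectively to some $s$ coordinates, so it contains at most $5^s$ of these vectors. Hence any $5^r$ of them include $r$ independent ones. All the sums have absolute value $O(n)$, so it suffices to consider $O(n/\xi)$ overlapping intervals of length $8\xi$. By (\ref{ind}), the failure probability is at most $O(n/\xi)(16\cdot2^{-h})^r=2^{-\omega(n)}$. \hfill$\Box$

\subsection{Every large set contains a completion}

As in Lueker \cite{Lu} and da Cunha et al.\ \cite{dC}, we follow the measure of the set of targets already approximated. We need a much smaller failure probability than theirs, because Solver chooses the unread items after seeing the pool. The two steps below adapt the subadditivity argument of Erd\H{o}s and Heilbronn \cite{EH} and the squaring argument of Erd\H{o}s and R\'enyi \cite{ER}. For sets of reals, $|\cdot|$ denotes Lebesgue measure.

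\begin{lemma}\label{fill}
Let $S_0$ be a finite union of intervals that meets some interval of length $2B$ in measure at least $2^{-n^{3/4}}$. Let $z_1,\dots,z_\ell\in[0,1]$ be independent, with densities at most 2. With overwhelming probability,
\[
S_0+\{0,z_1\}+\dots+\{0,z_\ell\}
\]
covers some interval of length $2B$, except for measure at most $2^{-n^2}$.
\end{lemma}

\noindent\emph{Proof}: Take the given interval to be $W=[-B,B]$. Since $\{0,-z\}$ is a translate of $\{0,z\}$, we may choose the sign of each $z_i$ after seeing it. We proceed in rounds, each with two new variables. Let $S$ be the part of $W$ covered so far, and let $T=W\setminus S$. If $|T|=0$ we are done. Fix a constant $0<\eta<1$.

\emph{Growth.} For $z\ge0$, let $g(z)$ be the measure of the points $y$ such that $y,y+z\in W$ and exactly one of the two is in $S$. Thus $g(z)=|(S+z)\cap T|+|(S-z)\cap T|$, and the better sign of $z$ increases $|S|$ by at least $g(z)/2$. The function $g$ is continuous, $g(0)=0$, and
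\begin{equation}\label{sub}
g(w+z)\le g(w)+g(z).
\end{equation}
For $w,z\in[0,1]$ we also have
\begin{equation}\label{rev}
g(w)\le2g(w+z)+2g(z).
\end{equation}
To see this, go from $y$ to $y+w$ through either $y+w+z$ or $y-z$. At least one of these points is in $W$, because $B\ge2$.

Since $\int_0^{2B}g=|S||T|$, some $z^*\le2B$ has $g(z^*)\ge|S||T|/(2B)$. By (\ref{sub}), the value of $g$ at $z^*/(2B)\in[0,1]$ is at least $g_0:=|S||T|/(4B^2)$. Let $q=\lceil4/\eta\rceil$. By continuity there are $w_1,\dots,w_q\in[0,1]$ with $g(w_i)=8^{-i}g_0$. Put
\[
Y=\{z\in[0,1]:g(z)\le8^{-q}g_0/4\}.
\]
By (\ref{sub}) and (\ref{rev}), the values of $g$ on $Y+w_i$ lie between $\frac14 8^{-i}g_0$ and $\frac54 8^{-i}g_0$. These ranges are disjoint, so the sets $Y+w_i\subseteq[0,2]$ are disjoint and $|Y|\le2/q$. A new variable therefore avoids $Y$ with probability at least $1-\eta$. In that case $|S|$ grows by at least $\gamma|S||T|$, where $\gamma=8^{-q-1}/(4B^2)$.

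\emph{Squaring.} Use the two variables with opposite signs, adding $S+z$ and $S-z'$. A point $y\ge0$ of $T$ stays uncovered only if $y-z\in T$, and a point $y<0$ only if $y+z'\in T$. Each event has probability at most $2|T|$. By Markov's inequality, with probability at least $1-\eta$ the uncovered measure becomes at most $2|T|^2/\eta$.

Use growth rounds while $|T|>\eta/4$, and squaring rounds afterwards. A successful growth round multiplies $|S|$ by at least $1+\gamma\eta/4$, so $O_\eta(n^{3/4})$ successes end the first phase. At that point $2|T|/\eta\le1/2$, and each further success replaces this quantity by at most its square. So $\lceil2\log n\rceil$ more successes suffice. Failed rounds do no harm.

There are $L=\lfloor\ell/2\rfloor=\Omega(n)$ rounds, and we need only $o(n)$ successes. The probability that at least half of the rounds fail is at most $2^L\eta^{L/2}$. Since $\eta$ is arbitrarily small, the lemma follows. \hfill$\Box$

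\begin{lemma}\label{exist}
Fix a set $P$ of $k$ items, decisions $a$ accepting $\lfloor k/2\rfloor$ of them, and a set $U'$ of $u-2r$ other items. With overwhelming probability, some extension inside $U'$ completes $a$ to a solution $v$ with $N-\xi<v\cdot x<N$.
\end{lemma}

\noindent\emph{Proof}: Without looking at the weights, set aside $\ell$ pairs and $2\ell$ single items of $U'$. By (ii), we can fix $\lfloor2^{-h}/\xi\rfloor$ cores among the other items. Their vectors are distinct. Let $X_0$ be the set of their inner products with $x$, and put $S_0=X_0+(0,\xi/2)$.

By Lemma~\ref{spread}, with overwhelming probability $|S_0|\ge2^{-h-2}5^{-r}$. As $S_0$ lies in an interval of length $O(n)$, it then satisfies the hypothesis of Lemma~\ref{fill}.

In each pair, accept one item and reject the other. The two ways of doing so for a pair $\{i,j\}$ differ in value by $|x_i-x_j|$. These differences have density at most 2, and are independent of each other and of $S_0$. Let $X$ be the set of values obtained from $a$, one of the fixed cores, and a choice in each pair. By Lemma~\ref{fill}, with overwhelming probability $X+(0,\xi/2)$ covers an interval of length $2B$ except for measure less than $\xi/2$. Consequently $X+(0,\xi)$ contains a whole closed interval of length $B+1$.

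Now decide the single items freely. Since $x_i\le B+1$, each lengthens the interval by $x_i$ and moves its center by $(\frac12-\theta)x_i$. The final interval has radius at least $\ell B\ge2n$.

Its center is within $\xi$ of $\bar v\cdot x$, where $\bar v$ consists of the vector of $a$, a core, a choice in each pair, and the entry $\frac12-\theta$ on each single item. For $\theta=0$,
\[
\sum_i\bar v_i=\lfloor k/2\rfloor+(m-4\ell)+\ell+\ell=N/B.
\]
For $\theta=1/2$ we have $|\sum_i\bar v_i|\le1$ and $N=0$. In both cases $|\bar v\cdot x-B\sum_i\bar v_i|\le n$. So the center is within $n+B+1\le2n$ of $N$, and the interval contains $N$. This means that $N\in v\cdot x+(0,\xi)$ for one of the solutions built. It adds exactly $m$ items to $P$, and rejects at most $3\ell$ of them if $\theta=0$. \hfill$\Box$

\subsection{The completion is the only optimal solution}

The two deletion rules of \cite{ABB,LL} correspond to two kinds of \emph{obstacle}.
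\begin{enumerate}
\item A \emph{tie} is a nonzero $w\in\{0,\pm1\}^M$ with $|w\cdot x|\le2\xi$. It is \emph{compatible} with decisions $a$ on $P$ if $w_i\in\{0,2a_i-1\}$ for all $i\in P$.
\item For $\theta=0$, a \emph{filler} is a nonzero $w\in\{0,1\}^M$ with $|w\cdot x-N|\le\xi$. It is compatible with all decisions.
\end{enumerate}
Call $(P,a)$ \emph{clean} if no compatible obstacle has its support inside $P$.

\begin{lemma}\label{unique}
With probability $1-o(1)$ the pool has the following property. A node with state $(P,a,U)$ is indispensable whenever $|P|=k$, $a$ accepts $\lfloor k/2\rfloor$ items, $|U|\ge u$, and $(P,a)$ is clean.
\end{lemma}

\noindent\emph{Proof}: We may shrink $U$ to size $u$. First fix $(P,a,U)$. A \emph{conflict} is a pair $(v,v')$ of near solutions of one instance $P\cup R$ such that $v$ completes $a$ by an extension on $R\subseteq U$, and the restrictions $v|_U,v'|_U$ are linearly independent. By (i), the number of pairs that could be conflicts is at most
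\[
2^{(G+\delta/2)n}\cdot2^n=2^{-\delta n/2}\xi^{-2}.
\]
By (\ref{ind}), the probability that there are $r$ conflicts whose $2r$ restrictions are linearly independent is at most $(256\cdot2^{-\delta n/2})^r=2^{-\omega(n)}$. We may therefore assume that this happens for no $(P,a,U)$. We may also assume that the conclusion of Lemma~\ref{exist} holds for all $(P,a,U')$.

Take a maximal family of conflicts whose restrictions are linearly independent, and let $V\subseteq\mathbb{R}^U$ be the span of these restrictions. Since $\dim V<2r$, there is a set $Z\subseteq U$ of size $2r$ such that only the zero vector of $V$ vanishes on $Z$. No conflict has $R\cap Z=\emptyset$. Otherwise, by maximality, a nontrivial combination of its two restrictions would lie in $V$. That combination vanishes on $Z$, so it is zero, contradicting their independence.

Apply Lemma~\ref{exist} to $U'=U\setminus Z$. We obtain an instance $P\cup R$ and a solution $v$ extending $a$, with $N-\xi<v\cdot x<N$. Suppose that $v'\ne v$ is feasible and at least as good. Then $v'$ is near. Since $(v,v')$ is not a conflict, $v'|_R$ is a multiple of the nonzero vector $v|_R$. There are three cases.
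\begin{enumerate}
\item $v'|_R=v|_R$. Then $v-v'$ is a compatible tie supported in $P$.
\item $\theta=0$ and $v'|_R=0$. Then $v'$ is a filler supported in $P$.
\item $\theta=1/2$ and $v'|_R=-v|_R$. The complementary solution $-v'$ is near and agrees with $v$ on $R$. It differs from $v$, because $-v'\cdot x\ge0>v\cdot x$. So $v+v'$ is a compatible tie supported in $P$.
\end{enumerate}
Each case is impossible when $(P,a)$ is clean. \hfill$\Box$

\subsection{Adversary answers at random}

Let $\rho=\beta/\tau<1$. Fix an algorithm and a string $a\in\{0,1\}^k$. In the \emph{random play} along $a$, each question is answered ``yes'' with probability $\rho$, independently, and the $j$th item read receives the $j$th decision of $a$. The play stops at the $k$th ``yes'', or when the pool runs out. It is \emph{good} if it reaches a clean node of depth $k$ after $t$ questions, where $|t-\tau n|\le h$.

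\begin{lemma}\label{play}
With probability $1-o(1)$ the pool has the following property. For every fully adaptive algorithm and every $a$, the random play along $a$ is good with probability at least $1/2$.
\end{lemma}

\noindent\emph{Proof}: At most $(2M+1)^h=2^{o(n)}$ vectors in $\{0,\pm1\}^M$ have support of size at most $h$. By (\ref{ind}), with probability $1-o(1)$ none of them is an obstacle.

Say that an obstacle \emph{threatens} a set $P$ with decisions if it is compatible with them and has exactly $h$ support elements outside $P$. For $|P|\le k$, there are at most $2^k(2M)^h\le2^{-h}/\xi$ candidate vectors of each kind. Apply Lemma~\ref{spread} to each of the at most $3^M$ sets with decisions. With probability $1-o(1)$, none is threatened by more than $2\cdot5^r$ obstacles.

Fix a pool with these two properties. If the play ends at a node of depth $k$ that is not clean, the obstacle responsible threatened an earlier node. Its $h$ missing items must then all have been answered ``yes''. No item is asked about twice. So, given the play up to the earlier node, this has probability at most $\rho^h$ for each threat. The total probability is at most $2n5^r\rho^h=o(1)$. Finally, by Chebyshev's inequality, the $k$th ``yes'' comes within $h$ questions of $\tau n$ with probability $1-o(1)$. \hfill$\Box$

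\noindent\emph{Proof of Proposition~\ref{main}}: With probability $1-o(1)$, every nonzero $w\in\{0,\pm1\}^M$ satisfies $|w\cdot x|>4^{-M}$ and $|w\cdot x-N|>4^{-M}$. Fix weights with this property and those of Lemmas~\ref{unique} and~\ref{play}. Replacing $x_i$ by $\lfloor5^Mx_i\rfloor$ and $N$ by $5^MN$ preserves the signs of all these expressions. We obtain distinct integers of $O(n)$ bits, and every instance keeps its optimal solution.

There are $\binom{k}{\lfloor k/2\rfloor}=2^{\beta n-o(n)}$ strings $a$ with $\lfloor k/2\rfloor$ ones. By Lemma~\ref{unique}, a good play along any of them ends at an indispensable node.

For an adaptive algorithm, the questions depend only on the earlier answers. By averaging, some sequence of answers is good for at least half of the strings. The resulting nodes have the same $P$ and $U$. By Lemma~\ref{game}(a), they all lie in the computation tree of any consistent instance. This gives the first bound.

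For a fully adaptive algorithm, fix one of the strings $a$. A good sequence of $t$ answers has probability
\[
\rho^k(1-\rho)^{t-k}=2^{-f(\tau,\beta)n+o(n)}
\]
in the random play. So there are at least $2^{f(\tau,\beta)n-o(n)}$ good sequences. A uniformly random instance produces each of them along $a$ with probability $\binom{M-t}{m}/\binom Mn$, and these events are disjoint. Hence the node with decisions $a$ lies in the computation tree of a random instance with probability at least $2^{-I(\beta,\tau)n-o(n)}$. Summing over $a$ gives the second bound. \hfill$\Box$

\section{Upper Bound for All Problems}\label{upper}

We now prove Theorem~\ref{balanced}(a). We always prune by the rule of Lemma~\ref{game}(b), so only the orderings have to be chosen.

If all nodes use one ordering, the nodes of depth $k$ in a tree share their consistent instances. There are at most $\binom{M-k}{n-k}$ of these, and each justifies keeping one node. So the width is at most
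\[
\max_k\min\Bigl\{2^k,\binom{M-k}{n-k}\Bigr\}\le2^{\alpha(c)n}.
\]

For the fully adaptive bound, assign an independent uniformly random ordering of $\mathcal{D}$ to each binary string of length less than $n$. A node uses the ordering assigned to its string of decisions. We show that one outcome works for all instances.

Take a uniformly random binary word of length $M$ with $n$ ones. Let $t_j$ be the position of its $j$th one, with $t_0=0$, and put
\[
C_j=\binom{M-t_j}{n-j},\qquad F(n,M)=\Ex\sum_{j=0}^n\min\{2^j,C_j\}.
\]
Thus $C_j$ counts the rearrangements of the suffix after the $j$th one.

If $n'\le n$ and $M'-n'\le M-n$, then $F(n',M')\le F(n,M)$. Indeed, deleting ones and zeros at random produces a uniformly random shorter word. Its suffix after the $j$th one is a subsequence of the corresponding suffix of the longer word, and so has no more rearrangements. Write $F=F(n,M)$.

\begin{lemma}\label{mean}
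Fix an instance $A$ and a string of decisions. Condition on any orderings outside the subtree of that string. The expected number of kept nodes in this subtree, on $A$, is at most $F$.
\end{lemma}

\noindent\emph{Proof}: We may condition on all orderings outside the subtree. This determines the state $(P,a,U)$ of its root. Let $n'=n-|P|$. Let $p_{j,t}$ be the probability that the $j$th item of $A$ in a random ordering of $U$ is in position $t$. Let $X_{j,t}$ count the kept nodes that are $j$ levels below the root and are reached after $t$ further questions.

Along any fixed string of $j$ further decisions, each question is uniform among the items not yet asked about. Hence $\Ex X_{j,t}\le2^jp_{j,t}$.

For a second bound, take any $R\subseteq U$ of size $n'$. From the root of the subtree, follow the path on the instance $P\cup R$ that takes the decisions of $\opt(P\cup R)$. Each new node brings an independent ordering. So the questions on this path also form an initial segment of a uniformly random ordering of $U$, whatever $R$ is.

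By the pruning rule, a node counted by $X_{j,t}$ lies on the path of some $R$. On that path the first $t$ questions have the same answers for $A$ and $P\cup R$, and the last of them is the $j$th ``yes''. For any ordering of $U$ with the $j$th item of $A$ in position $t$, exactly $\binom{|U|-t}{n'-j}$ sets $R$ agree with $A$ on the first $t$ positions. Summing the probabilities over $R$ therefore gives $\Ex X_{j,t}\le p_{j,t}\binom{|U|-t}{n'-j}$.

Take the smaller bound and sum over $j,t$. The result is $F(n',|U|)\le F$. \hfill$\Box$

Let $X_A$ be the number of nodes in the computation tree of $A$. We bound its moments. Identify nodes with their strings of decisions, and fix strings $s_1,\dots,s_i$. Their prefixes, including the strings themselves, form a subtree $Q$ with at most $i(n+1)$ nodes. The orderings on $Q$ determine whether $s_1,\dots,s_i$ are kept. The rest of the full tree consists of at most $|Q|+1$ subtrees. By Lemma~\ref{mean}, the expectation of $X_A$ given the orderings on $Q$ is at most
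\[
|Q|+(|Q|+1)F\le3i(n+1)F.
\]
Multiply by the indicator that $s_1,\dots,s_i$ are kept, take expectations, and sum over these strings. We get $\Ex X_A^{i+1}\le3i(n+1)F\cdot\Ex X_A^i$. Since $\Ex X_A\le F$ and there are at most $2^M$ instances,
\[
\Ex\sum_AX_A^M\le2^M\bigl(3M(n+1)F\bigr)^M.
\]
So some choice of orderings has $X_A\le6M(n+1)F$ for every $A$.

It remains to estimate $F$, and by monotonicity we may take $M=\lfloor cn\rfloor$. Let $K$ be the largest $j$ with $C_j\ge2^j$. The sequence $C_j$ is nonincreasing, so $\min\{2^j,C_j\}\le2^{K+1}$ for all $j$. Therefore
\[
F\le2(n+1)\,\Ex\,2^K\le2(n+1)\sum_{j,t}2^j\binom tj\binom{M-t}{n-j}\Big/\binom Mn,
\]
where the sum is over $j\le t$ with $\binom{M-t}{n-j}\ge2^j$. For each such pair, $(j/n,t/n)\in\Gamma_c$. So each term is at most $2^{\varphi(c)n+O(\log n)}$, and there are $O(n^2)$ terms. This proves Theorem~\ref{balanced}(a). \hfill$\Box$

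\section{Optimizing the Parameters}\label{param}

Let $D(y\|p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}$ be the binary relative entropy. Expanding the definition of $I$ gives
\begin{equation}\label{rel}
I(\beta,\tau)=D\Bigl(\beta\,\Big\|\,\frac\tau c\Bigr)+(c-1)\,D\Bigl(\frac{\tau-\beta}{c-1}\,\Big\|\,\frac\tau c\Bigr).
\end{equation}
In particular $I\ge0$, with equality exactly when $\tau=c\beta$.

\noindent\emph{Proof of Theorem~\ref{balanced}(b) and (c)}: For $\theta=1/2$, the condition $G>1$ of Proposition~\ref{main} reads $f(c-\tau,1-\beta)>\beta$. It holds if $\beta<\alpha(c)$ and $\tau$ is slightly above $\beta$. This gives the adaptive bound.

Let $(\beta,\tau)\in\Gamma_c$ attain $\varphi(c)$. If $\beta=0$, the fully adaptive bound is trivial. Otherwise multiply both coordinates by a number slightly below 1. This lowers $\beta$ and does not lower $f(c-\tau,1-\beta)$, so now $G>1$, and also $\tau<c-1+\beta$. Raise $\tau$ slightly to ensure $\tau>\beta$. Proposition~\ref{main} and the continuity of $I$ complete (b).

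On $\Gamma_c$ we have $\beta\le f(c-\tau,1-\beta)\le f(c-\beta,1-\beta)$. So $\beta\le\alpha(c)$, and equality requires $\tau=\beta$. At that point $I>0$. Hence $\beta-I<\alpha(c)$ throughout the compact set $\Gamma_c$, which proves (c). \hfill$\Box$

\noindent\emph{Proof of Theorem~\ref{simple}}: Fixed algorithms are adaptive, so $c_{\rm fix}\le c_{\rm ad}$. For $0<y\le x$ we use
\[
y\log(x/y)\le f(x,y)\le y\log(ex/y),
\]
where the first inequality is strict if $y<x$.

For $\theta=0$, the condition $G>1$ reads $f(c-\tau,1-\beta)>1$. If $c=1+\mu2^{1/\mu}$, it holds at $\beta=\tau=1-\mu$, and hence at some nearby point with $\tau>\beta>1-\mu$. Proposition~\ref{main} gives the upper bound on $c_{\rm ad}$.

If $c=2^{1/\mu}$, the condition holds at $\beta=1-\mu$, $\tau=c\beta$. So it holds for a slightly larger $\beta$, again with $\tau=c\beta$. There $I=0$, which gives the upper bound on $c_{\rm full}$.

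Conversely, suppose that pools of at most $cn$ items force width $2^{(1-\mu)n}$. By Theorem~\ref{balanced}(a), $\alpha(c)\ge1-\mu$ in the fixed case and $\varphi(c)\ge1-\mu$ in the fully adaptive case. Take $(\beta,\tau)=(\alpha(c),\alpha(c))$ in the first case, and a point attaining $\varphi(c)$ in the second. In both cases $(\beta,\tau)\in\Gamma_c$ and $y:=1-\beta\in(0,\mu]$. Thus $1-y\le y\log(e(c-\tau)/y)$. Since $y2^{1/y}$ decreases on $(0,1/2]$,
\begin{equation}\label{left}
c-\tau\ge\frac{y2^{1/y}}{2e}\ge\frac{\mu2^{1/\mu}}{2e}.
\end{equation}
This proves the lower bound on $c_{\rm fix}$. In the fully adaptive case, (\ref{rel}) and the concavity of the logarithm give
\[
1-\mu\le\beta-D\Bigl(\beta\,\Big\|\,\frac\tau c\Bigr)\le\log\Bigl(1+\frac\tau c\Bigr)\le1-\frac{c-\tau}{2c}.
\]
So $c\ge(c-\tau)/(2\mu)$, and (\ref{left}) yields $c\ge2^{1/\mu}/(4e)$. \hfill$\Box$

\noindent\emph{Proof of Corollary~\ref{cor}}: We have $f(1.294,0.294)>1.0003$. So Proposition~\ref{main} applies with $c=2$ and some $\tau>\beta>0.706$, which proves (a).

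For (b), choose $\mu\le1/12$ with $c=1+\mu2^{1/\mu}$. The preceding proof gives a pool that forces adaptive width $2^{(1-\mu)n}$. It also shows that $\varphi(c)<1-\mu$, because
\[
c\le\Bigl(2^{-12}+\frac1{12}\Bigr)2^{1/\mu}<\frac{2^{1/\mu}}{4e}.
\]
Now apply Theorem~\ref{balanced}(a) to the same pool. \hfill$\Box$

\section{Discussion and Future Work}

The orderings in Section~\ref{upper} never depend on the items read. So, on the worst pools for balanced Knapsack, using the items does not change the exponent, while using the decisions does.

For simple Knapsack we have found the pool size up to a constant factor, but not the exact exponent. With $2n$ items, for example, the adaptive exponent lies between $0.706$ and $0.795$. The gap arises because a rejected item contributes nothing to the sum, whereas in the balanced problem it moves the capacity. Closing this gap is a natural next step.

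Our pools and our fully adaptive orderings are both obtained at random, and explicit constructions would be of interest. The question of pool size also makes sense in the model of Davis et al.\ \cite{DEIB}, where an algorithm may branch between orderings without making a decision. A solution can then lie on several paths, so Lemma~\ref{game}(a) no longer applies.

\end{document}
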